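# A Short Proof of the Attainable Guarantee for k-medians Clustering in [0,1]

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the zero-sum game in which one player picks $n$ points of $[0,1]$ and the other serves them with $k>1$ centers. A theorem of Khachay, Pankratov, and Khachay states that the lower value of the game is at most $n/(2(2k-1))$, with equality for all large $n$. We give a short proof of both claims for every $k$, without linear programming or case analysis. Equality is obtained for every $n\ge(2k-1)(2k-2)$ by superposing copies of two uniform grids.

## 1 Introduction

An instance of the k-medians clustering problem consists of a number $k$ and a sample $\xi=(x_1,\dots,x_n)$ in a metric space. The task is to choose $k$ *centers* minimizing the total distance from the sample points to their nearest centers. The points served by one center form a *cluster*.

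When $k$ and the dimension are part of the input, the Euclidean problem is hard to approximate arbitrarily well [Guruswami and Indyk, 2003]. Approximation schemes exist for fixed $k$ [Kumar et al., 2010] and for fixed dimension [Har-Peled and Mazumdar, 2004]. On the line, fast exact algorithms are available [Grønlund et al., 2017].

A different question is how large the optimal cost can be for $n$ points of $[0,1]$. The answer was stated in [Khachay et al., 2017], with an argument for $k=2$. That argument obtains the upper bound from a symmetrized linear program, treating the six residues of $n$ modulo 6 separately. It shows tightness for $n\ge 12$ by comparing clusterings of a sample with five locations. The journal papers [Khachai et al., 2017] and [Khachay and Khachay, 2019] followed, and the latter reports a proof for all $k$. Only the abstracts of these two papers were available for this note, so our comparisons of method refer to the conference paper.

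The idea we use for the upper bound is known in facility location. A random choice between two alternating sets of centers appears in the Equal Cost mechanism of [Fotakis and Tzamos, 2016]. On the grid of step $1/(2k-1)$, it underlies the Paired-Equal-Cost mechanism of [Golomb and Tzamos, 2017, Theorem 22], whose additive error is $1/(4k-2)$. We observe that it replaces the linear program.

Our main contribution is the proof of attainability. The uniform grid with $2k$ points is extremal, as in the example of [Khachay et al., 2017] for $k=2$. We show that the same inequality makes the uniform grid with $2k-1$ points extremal too. Extremal samples can be merged, so all large $n$ follow from the classical two-coin argument of Frobenius and Sylvester. The proof does not rely on any cited result.

## 2 Problem Statement and the Main Result

The first player selects a sample $\xi=(x_1,\dots,x_n)\in[0,1]^n$, in which points may repeat. The second player selects centers $\sigma=(c_1,\dots,c_k)\in[0,1]^k$ and pays

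$$F(\xi,\sigma)=\sum_{i=1}^n d(x_i,\sigma),\qquad\text{where } d(x,\sigma)=\min_{1\le j\le k}|x-c_j|.$$

The worst-case cost of an optimal clustering is the lower value of this game,

$$v_*(n,k)=\sup_{\xi\in[0,1]^n}\ \inf_{\sigma\in[0,1]^k}F(\xi,\sigma).$$

We prove the theorem of [Khachay et al., 2017] with an explicit threshold in its second part.

**Theorem.** *Let $k>1$.*

(i) *For every $n>0$ and every $\xi\in[0,1]^n$, some $\sigma_\xi\in[0,1]^k$ satisfies*

$$F(\xi,\sigma_\xi)\le\frac{n}{2(2k-1)}.\tag{1}$$

(ii) *For every $n\ge(2k-1)(2k-2)$, some $\xi\in[0,1]^n$ satisfies*

$$F(\xi,\sigma)\ge\frac{n}{2(2k-1)}\quad\text{for all }\sigma\in[0,1]^k.\tag{2}$$

*Thus, for these $n$, bound (1) is attained and $v_*(n,k)=n/(2(2k-1))$.*

## 3 Proof for Arbitrary k

### 3.1 Upper Bound

Put $h=1/(2k-1)$ and split the points $0,h,2h,\dots,(2k-1)h=1$ into two $k$-tuples,

$$\sigma_0=(0,2h,\dots,(2k-2)h),\qquad \sigma_1=(h,3h,\dots,(2k-1)h).$$

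Every $x\in[0,1]$ lies in a segment of length $h$ with one endpoint in $\sigma_0$ and the other in $\sigma_1$. Hence $d(x,\sigma_0)+d(x,\sigma_1)\le h$. Summing over the sample gives

$$F(\xi,\sigma_0)+F(\xi,\sigma_1)\le nh.$$

The cheaper of $\sigma_0$ and $\sigma_1$ therefore satisfies (1), which proves (i).

### 3.2 Attainability

For $m\ge2$, let $\gamma_m=\left(0,\frac1{m-1},\frac2{m-1},\dots,1\right)$ be the uniform grid with $m$ points. We claim that

$$F(\gamma_m,\sigma)\ge\frac{m-k}{m-1}\quad\text{for all }\sigma\in[0,1]^k.\tag{3}$$

Assign each grid point to one nearest center, and let $c_j$ receive $m_j$ points. This cluster costs at least $(m_j-1)/(m-1)$. Indeed, this is trivial if $m_j\le1$. Otherwise the two outermost points of the cluster are at least that far apart, and by the triangle inequality their distances to $c_j$ add up to at least as much. Summing over $j=1,\dots,k$ gives (3).

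For $m=2k-1$ and $m=2k$, inequality (3) reads

$$F(\gamma_{2k-1},\sigma)\ge\frac{k-1}{2k-2}=\frac{2k-1}{2(2k-1)},\qquad F(\gamma_{2k},\sigma)\ge\frac{k}{2k-1}=\frac{2k}{2(2k-1)}.\tag{4}$$

Now let $n\ge(2k-1)(2k-2)$. Division with remainder gives $n=q(2k-1)+r$ with $0\le r\le 2k-2\le q$, so

$$n=(q-r)(2k-1)+r\cdot 2k.$$

Let $\xi$ consist of $q-r$ copies of $\gamma_{2k-1}$ and $r$ copies of $\gamma_{2k}$. This sample has $n$ points, and by (4) every $\sigma$ satisfies

$$F(\xi,\sigma)=(q-r)\,F(\gamma_{2k-1},\sigma)+r\,F(\gamma_{2k},\sigma)\ge\frac{n}{2(2k-1)}.$$

This is (2), and the Theorem is proved. ∎

For $k=2$, the two grids are $(0,\frac12,1)$ and $(0,\frac13,\frac23,1)$. They give equality for all $n\ge6$, which extends the range $n\ge12$ of [Khachay et al., 2017].
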